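# When Can the Kernel Rate for a Locally Smooth Conditional Distribution Be Improved? A Quasi-Analytic Threshold for Spatial Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of a conditional distribution function on a functional random field are known to have almost complete (a.co.) rate $h^\beta+(\log n/(n\phi_a(h)))^{1/2}$. We ask whether an estimator that knows the spatial dependence can do better, when smoothness is assumed only near the curve of interest and the noise is independent of the covariates. The answer is no for every linear noise field with regular innovations and a log-integrable spectral density, provided that the covariates are conditionally independent, non-atomic, and leave the region of smoothness with probability bounded below. For Gaussian noise and independent covariates with polynomial small ball probabilities, we find the exact threshold. A regular covariance bound $e^{-\theta(\|k\|)}$ rules out any improvement if and only if $\sum\theta(k)/k^2=\infty$. When the series converges, we construct an associated field on which the square root disappears from the rate. No noise field allows a larger uniform gain.

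**Keywords:** spatial data; conditional distribution function; quasi-association; lower bounds; almost complete convergence; quasi-analytic classes

## 1. Introduction

Functional data are often recorded at the sites of a lattice, and neighbouring records are seldom independent. A basic task is to estimate the distribution $F^a$ of a response given that the functional covariate equals a curve $a$ [2]. For the double kernel estimator on $n$ sites, Belguerna, Daoudi, Bouaker, Aljohani and Mechab [1] state an almost complete bound. Whatever the bandwidths, that bound is at least
$$\rho_n=\inf_{h>0}\Big\{h^\beta+\Big(\frac{\log n}{n\phi_a(h)}\Big)^{1/2}\Big\}.\tag{1}$$
Here $\beta$ is the Hölder exponent in the covariate and $\phi_a$ is the small ball probability.

Two notions of weak dependence appear in [1]. One is spatial strong mixing, in either of two standard forms [3,4]. The other is quasi-association [5], which measures dependence by covariances and holds for all Gaussian fields [6].

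Lower bounds for independent functional data were obtained by Chagny and Roche [7]. Such bounds do not settle the question for a given dependent field, because neighbours carry information about the noise at a site. This information improves asymptotic variances in regression [8] and in copula models [9]. Under a fixed design, antipersistent errors improve the rate itself [10]. The closest lower bound is that of Yang [11], for random design regression with dependent Gaussian errors. It requires the trace of the inverse covariance matrix to be of order $n$. For a spectral density $f$ this means $\int 1/f<\infty$, which already fails for the sum of two adjacent innovations.

We use a feature of [1] that such bounds leave aside: smoothness is assumed only in a neighbourhood of $a$. Sites whose covariates fall elsewhere act as random erasures of the noise field. Under the hypotheses of Section 3.1, we prove the following.

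- The rate (1), including its logarithm, cannot be improved whenever $\log f$ is integrable.
- For Gaussian noise, the covariance decay that guarantees this is exactly the quasi-analytic one.
- Just short of that decay, there is a Gaussian field on which one attains
$$\rho_n^*=\inf_{h>0}\Big\{h^\beta+\frac{\log n}{n\phi_a(h)}\Big\}.\tag{2}$$
No noise field allows a better uniform rate.

The construction needs independent covariates with polynomial small ball probabilities. It also separates the two mixing conditions offered as alternatives in [1]: for Gaussian noise, the first excludes any improvement and the second does not.

Several tools are borrowed. Lemma 1 adapts the golfing scheme of Gross [12]. Log-integrability plays a related role for Bernoulli sets in the work of Lyons and Steif [13]. The threshold rests on the theorems of Denjoy–Carleman [14] and Ingham [15]. Our estimator iterates the difference estimator of survey sampling [16].

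Section 2 presents the model and the estimator. Section 3 contains the hypotheses and results, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A, and none relies on the theorem of [1].

## 2. Model Construction and an Improved Estimator

### 2.1. Model

Let $(\mathcal F,d)$ be a complete separable metric space. Fix $a\in\mathcal F$ and a bounded Borel neighbourhood $N_a$ of $a$. We observe $(A_i,B_i)\in\mathcal F\times\mathbb R$ for
$$i\in I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\},\qquad n=n_1\cdots n_N.$$
The covariates $A_i$ have a common law $\mu$, and $\phi_a(h)=\mu(\mathbb B(a,h))>0$ for all $h>0$.

The noise $(\eta_i)_{i\in\mathbb Z^N}$ is a stationary real field, independent of the covariates, with a continuous marginal distribution function $G$. The responses are
$$B_i=\inf\{y:F^{A_i}(y)\ge U_i\},\qquad U_i=G(\eta_i).\tag{3}$$
Thus $F^x$ is the conditional distribution function of $B_i$ given $A_i=x$. When $G$ is strictly increasing, the *location family* $F^x(y)=G(y-m(x))$ gives $B_i=m(A_i)+\eta_i$.

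Fix $\beta,\beta'\in(0,1]$. Let $\mathcal H(L)$ be the class of conditional distribution functions such that
$$|F^x(y)-F^{x'}(y')|\le L\big(d(x,x')^\beta+|y-y'|^{\beta'}\big),\qquad x,x'\in N_a,\quad y,y'\in\mathbb R,$$
and let $\mathcal H=\bigcup_L\mathcal H(L)$. This is hypothesis (H4) of [1] with $\mathcal S=\mathbb R$. We write $\|\cdot\|_*$ for the supremum norm on $N_a\times\mathbb R$.

### 2.2. Spatial Dependence Measures

The mixing hypothesis of [1] bounds the strong mixing coefficient between finite sets of sites by
$$\alpha(E,E')\le\psi(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')),\qquad \sum_k k^\delta\varphi(k)<\infty,\quad\delta>5N.\tag{4}$$
We take $\varphi$ nonincreasing. The function $\psi$ satisfies either
$$\psi(k,l)\le C\min(k,l)\tag{5}$$
or, for some $\zeta\ge1$,
$$\psi(k,l)\le C(k+l+1)^\zeta.\tag{6}$$

Under quasi-association one instead bounds $r(k)=\operatorname{Cov}(\eta_0,\eta_k)$. A *decay profile* is a concave nondecreasing function $\theta:[0,\infty)\to[0,\infty)$ such that $u\mapsto\theta(e^u)$ is convex for large $u$. We consider the condition
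$$|r(k)|\le Ce^{-\theta(\|k\|)}.\tag{7}$$

### 2.3. The Estimator

The estimator depends on $\beta$, on an exponent $s>\beta$ and on a constant $\gamma>0$. Put
$$h=\Big(\frac{\log n}{n}\Big)^{1/(s+\beta)},\quad \varepsilon=h^\beta,\quad k_0=\lceil\log_2(1/\varepsilon)\rceil,\quad W=\lfloor n^\kappa\rfloor,\quad \kappa=\frac{s-\beta}{2N(s+\beta)}.$$
Let $e=(1,0,\dots,0)$, and let $\Phi$ be the standard normal distribution function. Let $\mathcal E$ be the set of real entire functions of exponential type at most $\gamma$ that are bounded by $\log n$ on $\mathbb R$. This set is compact for locally uniform convergence.

A *target* is a site $i\in I_{\mathbf n}$ with $i_1$ even and $W<i_1\le n_1-W$. Fix disjoint sets of targets $T_1,\dots,T_{k_0}$ with $|T_k|=\lfloor2^{-k-2}n\rfloor$, and write $\langle\cdot\rangle_k$ for the average over $i\in T_k$. Fix also a maximal $h$-separated subset of $N_a$, called the net.

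Start from $\widetilde F\equiv1/2$ and perform the following two steps for $k=k_0,\dots,1$.

1. **Prediction.** For $i\in T_k$, choose $g\in\mathcal E$ minimizing
$$\max\big\{|\Phi(g(j))-\widetilde F^{A_{i+je}}(B_{i+je})|:\ j\text{ odd},\ |j|\le W,\ A_{i+je}\in N_a\big\},\tag{8}$$
with $\max\emptyset=0$. Break ties by maximizing $g(0)$, and set $\widehat U_i=\Phi(g(0))$.

2. **Correction.** For $x$ in the net, put $\chi_i=\mathbf 1\{A_i\in N_a\cap\mathbb B(x,h)\}$ and $\tilde u=\widetilde F^x(y)$. Replace $\widetilde F^x(y)$ by
$$\frac{\big\langle\chi_i(\mathbf 1\{B_i\le y\}-\mathbf 1\{\widehat U_i\le\tilde u\})\big\rangle_k}{\langle\chi_i\rangle_k}+\big\langle\mathbf 1\{\widehat U_i\le\tilde u\}\big\rangle_k,\tag{9}$$
truncated to $[0,1]$, with $0/0=0$. Extend to $N_a$ by using a nearest net point.

The final output is $\widehat F$.

## 3. Asymptotic Properties

### 3.1. Background Information and Assumptions

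The multi-index $\mathbf n$ ranges over the sector $\max_k n_k\le C_0\min_k n_k$, with $C_0\ge2$, and $n$ is large. We write $X_{\mathbf n}=O_{a.co.}(v_{\mathbf n})$ if $\sum_{\mathbf n}\mathbb P(|X_{\mathbf n}|>Cv_{\mathbf n})<\infty$ for some $C$. Note that $\sum_{\mathbf n}n^{-t}<\infty$ exactly when $t>1$. The constants $c,C>0$ do not depend on $\mathbf n$. Integrals over the torus use normalized Lebesgue measure.

**Definition 1.** *For given laws of the covariates and the noise, the rate $\rho_n$ is* unimprovable *if the following holds. For every $b\in\mathbb R$, every sequence of estimators $S_{\mathbf n}$ and every positive $v_{\mathbf n}=o(\rho_n)$, there is a fixed $F\in\mathcal H$ for which $S_{\mathbf n}-F^a(b)$ is not $O_{a.co.}(v_{\mathbf n})$.*

The estimators may use full knowledge of both laws. Our hypotheses are as follows.

**(C1)** There are a $\sigma$-field $\mathcal G$ and $q\in(0,1/2]$ such that, given $\mathcal G$, the $A_i$ are independent, have non-atomic laws, and satisfy $\mathbb P(A_i\notin N_a\mid\mathcal G)\ge q$. The noise is independent of $(\mathcal G,(A_i))$.

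**(C2)** The noise is $\eta_i=\sum_k\lambda_k\xi_{i-k}$, with $0\ne\lambda\in\ell^2(\mathbb Z^N)$. The $\xi_k$ are i.i.d., centred and of unit variance. Their density $p_\xi$ is positive and continuous, and
$$\int p_\xi(x)\log\frac{p_\xi(x)}{p_\xi(x+t)}\,dx\le Ct^2,\qquad t\in\mathbb R.$$
We denote the spectral density by $f=|\widehat\lambda|^2$.

**(C3)** The $A_i$ are i.i.d., $\mu$ is non-atomic and $\mu(N_a)<1$. For some $s>\beta$,
$$ch^s\le\mu(N_a\cap\mathbb B(x,h))\le Ch^s,\qquad x\in N_a,\quad 0<h\le1.$$

Every nonzero centred stationary Gaussian field with a spectral density satisfies (C2). Hypothesis (C3) implies (C1) and gives
$$\rho_n\asymp(\log n/n)^{\beta/(s+2\beta)},\qquad\rho_n^*\asymp(\log n/n)^{\beta/(s+\beta)}.\tag{10}$$

### 3.2. Main Results

**Theorem 1.** *Assume (C1), (C2) and $\int\log f>-\infty$. Then $\rho_n$ is unimprovable, even within the location families in $\mathcal H$.*

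**Theorem 2.** *Assume (C3), and let $\theta$ be a decay profile with $\sum_k\theta(k)/k^2<\infty$. There are $\gamma>0$ and a centred, stationary, associated Gaussian noise satisfying (7) with the following properties.*

*(i) For every $L$ there is $C$ such that*
$$\sup_{F\in\mathcal H(L)}\mathbb P\big(\|\widehat F-F\|_*>C\rho_n^*\big)\le Cn^{-2}.$$
*In particular, $\|\widehat F-F\|_*=O_{a.co.}(\rho_n^*)$.*

*(ii) For every $\delta>5N$ and every $F$, the field $(A_i,B_i)$ satisfies (4) and (6) with $\zeta=3(\delta+2)$.*

**Theorem 3.** *Assume (C1), and let the noise be any field as in Section 2.1. For every $b$, every estimator $S$ and all large $n$,*
$$\sup_{F\in\mathcal H(2)}\mathbb P\big(|S-F^a(b)|\ge c\rho_n^*\big)\ge\tfrac12n^{-1/2}.$$

The proofs rest on three lemmas. The first shows that any signal can be absorbed by the noise at bounded cost, once it is modified on a sparse random set.

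**Lemma 1.** *Let $f\ge0$ be even and integrable with $\int\log f>-\infty$, and let $q\in(0,1)$. There is a probability space carrying i.i.d. Bernoulli$(q)$ variables $(D_i)_{i\in\mathbb Z^N}$ on which every real $g\in\ell^2(\mathbb Z^N)$ has a real random decomposition $g=z+w$, linear in $g$, such that*
$$z_i=0\ \text{ whenever }D_i=0,\qquad \mathbb E\|z\|_2^2+\mathbb E\int\frac{|\widehat w|^2}{f}\le C\|g\|_2^2 .$$
*The constant depends only on $f$ and $q$.*

**Lemma 2.** *A nonzero centred stationary noise of finite variance has a spectral density with $\int\log f>-\infty$ in each of the following cases:*

*(i) it satisfies (7) for a decay profile with $\sum_k\theta(k)/k^2=\infty$;*

*(ii) it is Gaussian and satisfies (4) and (5).*

**Lemma 3.** *Under the assumptions of Theorem 2, let $\gamma$ and the noise be those constructed in Appendix A. There is an event $\mathcal Z$ of probability at least $1-Cn^{-2}$, determined by the innovations and by the covariates at sites with $i_1$ odd, on which the following hold for all $k\le k_0$:*

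*(i) $\sup_{u\in[0,1]}|\langle\mathbf 1\{U_i\le u\}\rangle_k-u|\le C2^k\varepsilon$;*

*(ii) for every $F\in\mathcal H$, every $R\ge2^k\varepsilon$ and every $\widetilde F$ with $\|\widetilde F-F\|_*\le R$,*
$$\sup_{u\in[0,1]}\big\langle|\mathbf 1\{U_i\le u\}-\mathbf 1\{\widehat U_i\le u\}|\big\rangle_k\le CR.$$

*The constant $C$ does not depend on $k$, $R$, $F$ or $\widetilde F$.*

**Corollary 1.** *Assume (C3) and consider centred stationary Gaussian noises.*

*(i) For a decay profile $\theta$, the rate $\rho_n$ is unimprovable for every such noise satisfying (7) if and only if $\sum_k\theta(k)/k^2=\infty$.*

*(ii) The rate $\rho_n$ is unimprovable for every such noise satisfying (4) and (5). This is false if (5) is replaced by (6) with $\zeta$ large.*

## 4. Worked Examples

**Covariates.** The simulation in [1] builds each curve from a spline with Gaussian coefficients plus a spatially correlated perturbation. Suppose that the coefficients are i.i.d. across sites and independent of the stationary perturbation. Then (C1) holds with $\mathcal G$ generated by the perturbation, however strongly that field is correlated. Without the perturbation, (C3) holds for $s\ge2$ basis functions, with $a$ in their span and $N_a$ a ball.

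**A noise that can be interpolated exactly.** Let $\eta_i=\sum_{j=0}^k\binom kj\xi_{i-je}$, with $k\ge1$ and Gaussian innovations. Then $\int1/f=\infty$, so each $\eta_i$ lies in the closed linear span of the others. Nevertheless $\log f$ is integrable, and under (C1) the rate $\rho_n$ is unimprovable.

**The threshold.** Take Gaussian noise and assume (C3) with $\beta=1$ and $s=2$. Covariances of order $\exp(-\|k\|/\log\|k\|)$ exclude any rate better than $(\log n/n)^{1/4}$. For each $t>1$, covariances of order $\exp(-\|k\|/\log^t\|k\|)$ are compatible with the rate $(\log n/n)^{1/3}$.

## 5. Conclusions and Perspectives

Under (C1), no estimator improves the rate of [1] for any Gaussian noise that is mixing in the sense of (4) and (5), or that has exponentially decaying covariances. Under (C3), slightly slower decay can remove the square root from the stochastic term, and no uniform gain goes further.

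### Future Research Directions

We have not shown that log-integrability is necessary for an individual spectral density. It would be interesting to know whether $f>0$ almost everywhere suffices in Theorem 1. That theorem also uses the locality of the smoothness assumption, and makes no claim when $\mu(N_a)=1$. Finally, the band $\gamma$ in Theorem 2 is small in terms of $\mu(N_a)$, and the widest admissible band remains to be found.

## Appendix A

**Proof of Lemma 1.** For $t>0$ and $j\ge0$, let $\Omega_j=\{f<2^{-j}t\}$. Then
$$\sum_j|\Omega_j|\le\int_{\{f<t\}}\big(1+\log_2(t/f)\big),$$
which tends to $0$ as $t\to0$. Fix $t$ so that the sum is at most $q/16$. Put $q_0=q/2$ and $q_{j+1}=4|\Omega_j|+2^{-j-3}q$, so that $\sum_jq_j\le q$.

Take independent Bernoulli$(q_j)$ variables $D_i^{(j)}$. By adding one more independent layer, we obtain i.i.d. Bernoulli$(q)$ variables $D_i\ge\sup_jD_i^{(j)}$.

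Let $P_j$ be the Fourier multiplier $\mathbf 1_{\Omega_j}$. It preserves real sequences because $f$ is even. Starting from $g_0=g$, define
$$z_j=D^{(j)}g_j/q_j,\qquad g_{j+1}=P_j(g_j-z_j),\qquad w_j=(I-P_j)(g_j-z_j),$$
where the first product is coordinatewise. Put $\sigma_j=\mathbb E\|g_j\|_2^2/q_j=\mathbb E\|z_j\|_2^2$.

Given the earlier layers, the coordinates of $g_j-z_j$ are independent and centred. Hence $\mathbb E|\widehat{g_j}-\widehat{z_j}|^2\le\sigma_j$ at almost every frequency. It follows that
$$\sigma_{j+1}\le\frac{|\Omega_j|\sigma_j}{q_{j+1}}\le\frac{\sigma_j}4,\qquad \mathbb E\int\frac{|\widehat{w_j}|^2}f\le\frac{2^j\sigma_j}t\le\frac{2^{-j}\sigma_0}t .$$
We have $g_j=z_j+w_j+g_{j+1}$ and $\sigma_0=2\|g\|_2^2/q$. Minkowski's inequality now gives the result with $z=\sum_jz_j$ and $w=\sum_jw_j$. $\square$

**Proof of Lemma 2.** (i) Convexity of $\theta(e^u)$ and divergence of the series force $\theta(x)/\log x\to\infty$. So $f$ exists and is smooth.

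Let $x_0\ge1$ be such that $\theta(e^u)$ is convex for $u\ge\log x_0$, and put $M_j=\sup_{x\ge x_0}x^je^{-\theta(x)/2}$. This sequence is log-convex. For every unit vector $v$,
$$|\partial_v^jf|\le\sum_k\|k\|^j|r(k)|\le CM_j.$$
Given $x>x_0$, let $j$ be the integer part of a supporting slope of $\theta(e^u)/2$ at $u=\log x$. Then $M_j\le x^{j+1}e^{-\theta(x)/2}$. Therefore $T(x)=\sup_jx^j/M_j$ satisfies $\int^\infty x^{-2}\log T(x)\,dx=\infty$.

Under this condition, the Denjoy–Carleman theorem [14, Chapter V] states that a function on $\mathbb R$ whose derivatives are bounded by $CM_j$ is zero as soon as all its derivatives vanish at one point. Apply this to the lines through a given point. Since $f\not\equiv0$, some $\partial_v^jf$ is nonzero at that point, and hence bounded away from zero nearby.

If $j=0$, then $\log f$ is bounded near the point. If $j\ge1$, we use the sublevel estimate [17]: when $|g^{(j)}|\ge1$ on an interval, the set $\{|g|\le t\}$ in that interval has length at most $C_jt^{1/j}$. With Fubini's theorem, this makes $\log f$ integrable near the point. Compactness of the torus finishes the proof.

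(ii) Centred jointly Gaussian variables $X,Y$ with correlation $\varrho$ satisfy
$$\mathbb P(X>0,Y>0)-\tfrac14=\frac{\arcsin\varrho}{2\pi}.$$
So $r$ is summable and $f$ exists. By (5), for large $l$ the correlation of $\eta_0$ with any linear combination of $\{\eta_k:\|k\|\ge l\}$ is at most $1/2$.

Hence some nonzero $g\in L^2(f)$ is orthogonal to all characters of frequency $\|k\|\ge l$. Then $P=gf$ is a nonzero trigonometric polynomial. Thus $f>0$ almost everywhere and $\int|P|^2/f<\infty$. Finally, $\log|P|$ is integrable and $\log(1/f)\le|P|^2/f-2\log|P|$. $\square$

**Construction of the noise in Theorem 2.** Let $p=\mu(N_a)>0$. Fix an even integer $\ell$ with $(1-p)^{\ell/2}\le10^{-5}$, and put $\gamma=1/(60\ell)$.

Ingham's theorem [15] states the following. If $\vartheta(x)/x$ decreases to $0$ and $\int^\infty\vartheta(x)x^{-2}dx<\infty$, then there are nonzero entire functions of arbitrarily small exponential type that are $O(e^{-\vartheta(|x|)})$ on $\mathbb R$.

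Apply this with $\vartheta(x)=\theta(x)+\sqrt x$, and take the squared modulus on $\mathbb R$. After translating and normalizing, we obtain a real entire function $\lambda$ of type at most $\gamma$ with
$$0\le\lambda(x)\le Ce^{-2\vartheta(|x|)},\qquad\sum_{j\in\mathbb Z}\lambda(j)^2=1.$$
With i.i.d. standard normal $\xi_i$, define
$$\eta_i=\sum_{j\in\mathbb Z}\lambda(j)\xi_{i-je}.\tag{A1}$$
This field is associated, being an increasing function of independent variables, and $G=\Phi$. Subadditivity of $\vartheta$ gives
$$0\le r(k)\le Ce^{-\theta(\|k\|)-\sqrt{\|k\|}}.\tag{A2}$$

**Proof of Lemma 3.** *Step 1: localization.* For a target $i$, put
$$g_i(x)=\sum_{|j|\le2W}\lambda(x-j)\xi_{i+je},\qquad X_i=g_i(0).$$
Gaussian tail bounds show that, with probability at least $1-Cn^{-2}$, every target satisfies
$$g_i\in\mathcal E,\qquad |g_i(j)-\eta_{i+je}|\le1/n\quad(|j|\le W).\tag{A3}$$

Let $\Lambda=(\sum_j\lambda(j))^2$, and fix $t_0$ with $\ell\exp(-t_0^2/(2\Lambda))\le10^{-5}$. Call an odd integer $j$ *visible* from $i$ if either $|j|>W$, or $A_{i+je}\in N_a$ and $|g_i(j)|\le t_0$. A block $J_l=[l\ell,(l+1)\ell)$ is *blind* if it contains no visible integer.

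For $l\ge0$ list the blocks $J_{l+2},J_{l+4},\dots$, and for $l<0$ list $J_{l-2},J_{l-4},\dots$. Let $\nu_l$ be the least $\nu\ge1$ such that at least $\nu$ of the first $2\nu$ listed blocks are not blind. Set
$$M_i=\sup_{l\in\mathbb Z}\frac{28^{\nu_l}}{1+|l|}\ge1.$$
This quantity involves neither $F$ nor $\widetilde F$.

*Step 2: the size of $M_i$.* Let $p_X$ be the density of $X_i$, and let $v^2=\operatorname{Var}X_i$, which lies in $[1/2,1]$ for large $n$. A signed sum $V=\sum\pm g_i(j)$ over $k$ distinct integers has variance at most $k\Lambda$, by Young's inequality.

Write $V=\varkappa X_i/v+V'$, with $V'$ independent of $X_i$. Since $y\varkappa x/v-x^2/(2v^2)\le y^2\varkappa^2/2$, we have $p_X(x)\,\mathbb E[e^{yV}\mid X_i=x]\le e^{y^2k\Lambda/2}$. Taking $y=t_0/\Lambda$ gives
$$p_X(x)\,\mathbb P(V>kt_0\mid X_i=x)\le e^{-kt_0^2/(2\Lambda)}.$$

In a blind block, either all $\ell/2$ covariates at odd positions lie outside $N_a$, or $|g_i(j)|>t_0$ at some odd position. Take a union bound over these alternatives, the positions and the signs. Because the covariates are i.i.d. and independent of the innovations, any $\nu$ given blocks satisfy
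$$p_X(x)\,\mathbb P(\text{all are blind}\mid X_i=x)\le(2\cdot10^{-5})^\nu .$$
Thus $p_X(x)\,\mathbb P(\nu_l>\nu\mid X_i=x)\le(8\cdot10^{-5})^\nu$. As $28^2\cdot8\cdot10^{-5}<1$, summing over $\nu$ and $l$ gives $p_X(x)\,\mathbb E[M_i^2\mid X_i=x]\le C$. Consequently, for all $t\in\mathbb R$ and $R>0$,
$$\mathbb P(|X_i-t|\le M_iR)\le\int\min\Big(1,\frac{CR^2}{(x-t)^2}\Big)dx\le CR.\tag{A4}$$

*Step 3: interpolation.* Assume (A3). Suppose that $\|\widetilde F-F\|_*\le R$, where $1/n\le R\le R_0:=\Phi(-t_0)/8$.

At every site with $A_j\in N_a$, continuity gives $F^{A_j}(B_j)=U_j$. So $g_i$ makes (8) at most $2R$. The minimizer $g$ therefore satisfies $|\Phi(g(j))-\Phi(g_i(j))|\le4R$ at all positions in (8). Hence $|g(j)-g_i(j)|\le CR$ for visible $j$ with $|j|\le W$.

Fix an integer $k_1>1+1/\kappa$ and put
$$\Delta(x)=(g(x)-g_i(x))\Big(\frac{\sin(\gamma x/k_1)}{\gamma x/k_1}\Big)^{k_1}.$$
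This function is bounded on $\mathbb R$ and has type at most $2\gamma$. At every visible $j$,
$$|\Delta(j)|\le CR/(1+|j|).$$
For $|j|>W$, this follows from $|g-g_i|\le2\log n$ and $W^{1-k_1}\log n\le C/n$.

Let $x\in J_l$ and $\nu=\nu_l$. Choose $\nu$ visible nodes in distinct blocks among the first $2\nu$ listed. They are $\ell$-separated, lie within $5\nu\ell$ of $x$, and have modulus at least $|l|$. The absolute values of their Lagrange weights at $x$ sum to at most
$$\sum_{j=0}^{\nu-1}\frac{(5\nu)^{\nu-1}}{j!\,(\nu-1-j)!}=\frac{(10\nu)^{\nu-1}}{(\nu-1)!}\le28^\nu.$$
Bernstein's inequality for entire functions gives $\|\Delta^{(\nu)}\|_\infty\le(2\gamma)^\nu\|\Delta\|_\infty$. So the interpolation remainder is at most
$$\frac{(10\gamma\ell\nu)^\nu}{\nu!}\|\Delta\|_\infty\le\tfrac12\|\Delta\|_\infty.$$
Thus $|\Delta(x)|\le CM_iR+\frac12\|\Delta\|_\infty$ for every real $x$. Taking the supremum gives
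$$|g(0)-X_i|\le\|\Delta\|_\infty\le CM_iR.\tag{A5}$$

*Step 4: counting.* Let $\Gamma$ be a grid of mesh at most $1/n$ in $[-1-\log n,1+\log n]$, with $O(n\log n)$ points. If $\mathbf 1\{U_i\le u\}\ne\mathbf 1\{\widehat U_i\le u\}$, then $\Phi^{-1}(u)$ lies between $\eta_i$ and $g(0)$. By (A3) and (A5), the grid point $t$ nearest to $\Phi^{-1}(u)$ then satisfies $|X_i-t|\le C_1M_iR$, for a fixed constant $C_1$.

The pairs $(X_i,M_i)$ are independent within each residue class of $i_1$ modulo $H=4W+1$. Let $Y_i$ be indicators that are functions of these pairs. Hölder's inequality gives, as in [18],
$$\mathbb E\,e^{y\sum Y_i/H}\le\prod_i(\mathbb Ee^{yY_i})^{1/H}.$$
Therefore, for $x>0$ and $\bar y\ge\mathbb E\langle Y_i\rangle_k$,
$$\mathbb P\big(|\langle Y_i-\mathbb EY_i\rangle_k|>x\big)\le2e^{-2x^2|T_k|/H},\qquad\mathbb P\big(\langle Y_i\rangle_k\ge3\bar y\big)\le e^{-\bar y|T_k|/H}.$$

Apply the first bound to $\mathbf 1\{X_i\le t\}$ with $x=2^k\varepsilon$. Apply the second to $\mathbf 1\{|X_i-t|\le C_1M_iR\}$, with $R=2^j\varepsilon$ for $k\le j\le k_0$ and with $\bar y=CR$ from (A4). Both exponents have size at least $cn\varepsilon^2/W\ge cn^\kappa$, so we may take a union bound over $k$, $j$ and $t\in\Gamma$.

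Let $\mathcal Z$ be the event that (A3) holds and none of these deviations occurs. Assertion (i) follows from monotonicity, (A3) and $1-v=O(1/n)$. Assertion (ii) follows for $R\le R_0$ by rounding $R$ up to some $2^j\varepsilon$ in the count. It is trivial for $R>R_0$. $\square$

**Proof of Theorem 1.** *Step 1: reduction to a local bound.* Under (C2), Pinsker's inequality shows that the distribution function of $\xi_0$ is Lipschitz. Hence so is $G$. Also $G'$ is bounded below on compact sets, because $p_\xi$ is positive and continuous.

Let $\mathcal M$ be the set of Borel functions $m$ such that $|m(x)-m(x')|\le d(x,x')^\beta$ on $N_a$. The corresponding location families belong to $\mathcal H$. The set $\mathcal M$ is complete for the pseudometric
$$\sup_{N_a}|m-m'|+\int_{\mathcal F\setminus N_a}\min(1,|m-m'|)\,d\mu.$$

Suppose that $S_{\mathbf n}$ has error $O_{a.co.}(v_{\mathbf n})$ for every $m\in\mathcal M$, where $v_{\mathbf n}=o(\rho_n)$. Put $v'_{\mathbf n}=(v_{\mathbf n}\rho_n)^{1/2}$. Then
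$$\Sigma(m)=\sum_{\mathbf n}\mathbb P_m\big(|S_{\mathbf n}-G(b-m(a))|>v'_{\mathbf n}\big)$$
is finite for every $m$.

Since $f>0$ almost everywhere, any finitely many rows of $(\lambda_{i-k})$ are linearly independent. So $(\eta_i)_{i\in I_{\mathbf n}}$ has a Lebesgue density, and the law of the sample is continuous in $m$ for total variation. Hence $\Sigma$ is lower semicontinuous.

By Baire's theorem, $\Sigma$ is bounded on some ball, with centre $m_0$ and radius $2\tau$. After multiplying $m_0$ by a number slightly less than one and shrinking $\tau$, we may assume that its Hölder constant $L_0$ on $N_a$ is less than $1$.

*Step 2: two priors.* For a large integer $J$, let $I=\{1,\dots,2J\}^N$ and $\bar n=|I|$. Define $h$ by $h^\beta=\rho_{\bar n}/2$. Then $\mathbb B(a,h)\subset N_a$ for large $J$, and (1) gives
$$\bar n\,\phi_a(h)\,h^{2\beta}\le\log\bar n.\tag{A6}$$
Put $u(x)=c_1(h^\beta-d(x,a)^\beta)_+$, where $0<c_1\le1-L_0$ will be chosen independently of $J$.

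Partition $\mathcal F\setminus N_a$ into countably many Borel cells of diameter at most $t$. Let $Z(x)$ take i.i.d. standard normal values on the cells and vanish on $N_a$. The two priors are the laws of
$$m^{(0)}=m_0+\tau Z,\qquad m^{(1)}=m_0+u+\tau Z.$$

Let $t\to0$ with $J$ fixed. The integral $\int|Z|\,d\mu$ has mean at most $\sqrt{2/\pi}$ and variance at most $(\mu\otimes\mu)(d\le t)$, which tends to $0$. Thus, for large $J$, both priors give our ball a mass tending to one.

By (C1), the $A_i$ are almost surely distinct. So the two laws of the sample on $I$ converge in total variation to the laws $Q_0,Q_1$ given by
$$B_i=m_0(A_i)+j\,u(A_i)+\tau Z_i\mathbf 1\{A_i\notin N_a\}+\eta_i,\qquad j=0,1,$$
where the $Z_i$ are i.i.d. standard normal and independent of everything else.

*Step 3: the divergence between $Q_1$ and $Q_0$.* Write the conditional law of $A_i$ given $\mathcal G$ as
$$\mu_i=(1-q)\mu_i'+q\,\mu_i(\cdot\mid\mathcal F\setminus N_a).$$
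By (C1), $\mu_i'$ is a probability measure with $\mu_i'\le2\mu_i$. We may therefore generate the covariates as follows. Given $\mathcal G$, draw independent $A'_i\sim\mu_i'$. Independently, take the variables of Lemma 1. Set $A_i=A_i'$ if $D_i=0$, and otherwise draw $A_i$ from $\mu_i(\cdot\mid\mathcal F\setminus N_a)$.

The vector $g_i=u(A_i')\mathbf 1\{i\in I\}$ is independent of the variables of Lemma 1. By (A6), $\mathbb E\|g\|_2^2\le2c_1^2\log\bar n$. Decompose $g=z+w$, and define a real sequence $v\in\ell^2$ by $\widehat v=\widehat w/\widehat\lambda$. For $i\in I$,
$$u(A_i)=(1-D_i)g_i=(z-Dg)_i+(\lambda*v)_i.$$
The first term on the right vanishes unless $A_i\notin N_a$.

Condition on the covariates and on all the variables used to generate them. We then pass from $Q_0$ to $Q_1$ by shifting $(Z_i)$ by $(z-Dg)/\tau$ and $(\xi_i)$ by $v$. By data processing, (C2) and Lemma 1,
$$\mathrm{KL}(Q_1\|Q_0)\le\frac{\mathbb E\|z-Dg\|_2^2}{2\tau^2}+C\,\mathbb E\int\frac{|\widehat w|^2}f\le C_\tau c_1^2\log\bar n.$$
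Choose $c_1$ so that $C_\tau c_1^2\le1/2$. The Bretagnolle–Huber inequality [19, Lemma 2.6] gives
$$\int\min(dQ_0,dQ_1)\ge\tfrac12e^{-\mathrm{KL}(Q_1\|Q_0)}\ge\tfrac12\bar n^{-1/2}.$$

*Step 4: conclusion.* At least $J^N$ indices $\mathbf n$ satisfy $J\le n_k\le2J$ for all $k$. For each of them, $I_{\mathbf n}\subset I$ and $\rho_n\le C\rho_{\bar n}$.

The values of $F^a(b)$ under the two priors differ by at least $c\rho_{\bar n}$, which exceeds $2v'_{\mathbf n}$ for large $J$. So the two error probabilities of $S_{\mathbf n}$ under $Q_0$ and $Q_1$ sum to at least $\frac12\bar n^{-1/2}$.

Sum over these finitely many indices and take $t$ small enough. The supremum of $\Sigma$ on our ball is then at least $cJ^{N/2}$. Letting $J\to\infty$ gives a contradiction. $\square$

**Proof of Theorem 2.** We use the noise (A1), which satisfies (7) by (A2).

(i) Work on $\mathcal Z$ and consider stage $k$. Condition on all innovations and on all covariates outside $T_k$. This fixes $\mathcal Z$, $\widetilde F$, the $U_i$ and the $\widehat U_i$. For each net point $x$, the $\chi_i$ remain i.i.d. Bernoulli$(\pi_x)$, and (C3) gives
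$$z_x:=\frac{\log n}{|T_k|\pi_x}\le C2^k\varepsilon.$$

The net has at most $Ch^{-s}\le Cn$ points. As $u$ and $u'$ vary, there are at most $(n+1)^2$ vectors
$$Y_i=\mathbf 1\{U_i\le u\}-\mathbf 1\{\widehat U_i\le u'\}.$$
Apply Bernstein's inequality to $\sum(\chi_i-\pi_x)$ and to $\sum(\chi_i-\pi_x)(Y_i-\langle Y\rangle_k)$. With conditional probability at least $1-Cn^{-3}$, we have $\langle\chi\rangle_k\ge\pi_x/2$ and
$$\Big|\frac{\langle\chi Y\rangle_k}{\langle\chi\rangle_k}-\langle Y\rangle_k\Big|\le C\Big(\sqrt{z_x\langle Y^2\rangle_k}+z_x\Big)\tag{A7}$$
for all these vectors and for all net points at which $z_x$ is below a small absolute constant.

Suppose that $\|\widetilde F-F\|_*\le R$, with $R\ge2^k\varepsilon$. Let $u_\pm=F^x(y)\pm L\varepsilon$, truncated to $[0,1]$. When $\chi_i=1$, (3) gives
$$\mathbf 1\{U_i\le u_-\}\le\mathbf 1\{B_i\le y\}\le\mathbf 1\{U_i\le u_+\}.$$
Let $Y^\pm$ be the vectors for $(u,u')=(u_\pm,\tilde u)$. Then (9) lies between the two quantities
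$$\langle\mathbf 1\{U_i\le u_\pm\}\rangle_k+\frac{\langle\chi Y^\pm\rangle_k}{\langle\chi\rangle_k}-\langle Y^\pm\rangle_k.$$
Since $|u_\pm-\tilde u|\le R+L\varepsilon$, the two parts of Lemma 3 give $\langle(Y^\pm)^2\rangle_k\le CR$. By (A7) and Lemma 3(i), the updated estimator has error at most
$$C_2\big(2^k\varepsilon+\sqrt{2^k\varepsilon R}\big),\tag{A8}$$
where $C_2$ does not depend on $k$ or $R$. At net points where $z_x$ is not small, we have $2^k\varepsilon\ge c$, and (A8) holds by truncation. The extension from the net adds at most $L\varepsilon$, which we absorb into $C_2$.

Choose $C_3\ge1$ with $C_2(1+\sqrt{2C_3})\le C_3$. The initial error is at most $1\le C_32^{k_0+1}\varepsilon$. By (A8) and induction, the error after stage $k$ is at most $C_32^k\varepsilon$. The final error is therefore at most $2C_3\varepsilon\le C\rho_n^*$. The exceptional probability is at most $Cn^{-2}+Ck_0n^{-3}\le Cn^{-2}$.

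(ii) We use Nazarov's form of Turán's lemma [20]. For a trigonometric polynomial $P$ with $k$ terms and a measurable subset $\Omega$ of the circle, the sum of the moduli of the coefficients is at most $(C/|\Omega|)^{k-1}\sup_\Omega|P|$.

The rows of (A1) are independent, and their spectral density is bounded below on some arc. Take for $\Omega$ the part of that arc on which $|P|^2$ is at most twice its average over the arc. It fills at least half of the arc. So the covariance matrix of any $k$ distinct $\eta_i$ has least eigenvalue at least $e^{-Ck}$.

Let $\operatorname{dist}(E,E')=t\ge1$ and $k=|E|+|E'|$. Integrating out the independent covariates bounds $\alpha(E,E')$ by the maximal correlation of $\eta_E$ and $\eta_{E'}$. For Gaussian vectors, this equals the maximal correlation of linear forms [21]. Thus (A2) gives
$$\alpha(E,E')\le Cke^{Ck-\sqrt t}.$$
If $k<t^{1/3}$, this is at most $C_\zeta t^{-\zeta/3}$. If $k\ge t^{1/3}$, then $\alpha(E,E')\le1\le k^\zeta t^{-\zeta/3}$. So (4) and (6) hold with $\varphi(t)=(1+t)^{-\delta-2}$. $\square$

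**Proof of Theorem 3.** Define $h$ by $h^\beta=\rho_n^*/2$. Then $n\phi_a(h)h^\beta\le\log n$ by (2), and $\mathbb B(a,h)\subset N_a$ for large $n$. Put $c_1=q/4$. Let $F_0^x$ be the uniform distribution function on $[b-\frac12,b+\frac12]$, and let
$$F_1^x(y)=F_0^x(y)+\tfrac12\min\big\{(c_1h^\beta-|y-b|)_+,\ c_1(h^\beta-d(x,a)^\beta)_+\big\}.$$
Both belong to $\mathcal H(2)$, and $F_1^a(b)-F_0^a(b)=c_1h^\beta/2$.

Generate both samples by (3) from the same $(A_i,U_i)$. They coincide unless some site has $A_i\in\mathbb B(a,h)$ and $|U_i-\frac12|\le c_1h^\beta$. Given $\mathcal G$ and the noise, these events are independent, with probabilities $\pi_i\le1-q$. Since $1-\pi_i\ge e^{-\pi_i/q}$, Jensen's inequality shows that the samples coincide with probability at least
$$\exp\Big(-q^{-1}\sum_i\mathbb E\pi_i\Big)=\exp\big(-2c_1q^{-1}n\phi_a(h)h^\beta\big)\ge n^{-1/2}.$$
On that event, any estimator errs by at least $c_1h^\beta/4$ under one of the two hypotheses. $\square$

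**Proof of Corollary 1.** The assertions of unimprovability follow from Theorem 1 and Lemma 2. The converse in (i) and the failure under (6) follow from Theorem 2, since $\rho_n^*=o(\rho_n)$ by (10). $\square$

## References

1. Belguerna, A.; Daoudi, H.; Bouaker, I.; Aljohani, H.M.; Mechab, B. Functional nonparametric estimation of a conditional distribution function under spatial weak dependence. Preprint.
2. Ferraty, F.; Vieu, P. *Nonparametric Functional Data Analysis*; Springer: New York, USA, 2006.
3. Tran, L.T. Kernel density estimation on random fields. *J. Multivariate Anal.* **1990**, *34*, 37–53.
4. Carbon, M.; Francq, C.; Tran, L.T. Kernel regression estimation for random fields. *J. Statist. Plann. Inference* **2007**, *137*, 778–798.
5. Bulinski, A.; Suquet, C. Normal approximation for quasi-associated random fields. *Stat. Probab. Lett.* **2001**, *54*, 215–226.
6. Shashkin, A.P. Quasi-associatedness of a Gaussian system of random vectors. *Russian Math. Surveys* **2002**, *57*, 1243–1244.
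7. Chagny, G.; Roche, A. Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. *Electron. J. Stat.* **2014**, *8*, 2352–2404.
8. Xiao, Z.; Linton, O.B.; Carroll, R.J.; Mammen, E. More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. *J. Amer. Statist. Assoc.* **2003**, *98*, 980–992.
9. Chen, X.; Wu, W.B.; Yi, Y. Efficient estimation of copula-based semiparametric Markov models. *Ann. Statist.* **2009**, *37*, 4214–4253.
10. Caron, E.; Dedecker, J.; Michel, B. Gaussian linear model selection in a dependent context. arXiv:2005.01058, 2020.
11. Yang, Y. Nonparametric regression with dependent errors. *Bernoulli* **2001**, *7*, 633–655.
12. Gross, D. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* **2011**, *57*, 1548–1566.
13. Lyons, R.; Steif, J.E. Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination. *Duke Math. J.* **2003**, *120*, 515–575.
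14. Katznelson, Y. *An Introduction to Harmonic Analysis*, 3rd ed.; Cambridge University Press: Cambridge, UK, 2004.
15. Ingham, A.E. A note on Fourier transforms. *J. London Math. Soc.* **1934**, *9*, 29–32.
16. Rao, J.N.K.; Kovar, J.G.; Mantel, H.J. On estimating distribution functions and quantiles from survey data using auxiliary information. *Biometrika* **1990**, *77*, 365–375.
17. Carbery, A.; Christ, M.; Wright, J. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* **1999**, *12*, 981–1015.
18. Janson, S. Large deviations for sums of partly dependent random variables. *Random Struct. Algorithms* **2004**, *24*, 234–248.
19. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, USA, 2009.
20. Nazarov, F.L. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* **1993**, *5*(4), 3–66.
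21. Kolmogorov, A.N.; Rozanov, Yu.A. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* **1960**, *5*, 204–208.
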